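# The Control Barriers of an Inventory under Strong Smooth Ambiguity Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the control barriers of a Brownian inventory with an unknown Gaussian trend when smooth ambiguity aversion $\gamma$ is large. The trend is learned by an unreflected Kalman–Bucy filter. Holding costs are piecewise linear and exceed the interest on the control costs. The horizon is infinite or at least $(2/\rho)\log\gamma$, where $\rho$ is the discount rate. Let $\nu$ be the estimated trend, measured from an explicit centre. For bounded $\nu$ and bounded times, we prove that the continuation region converges to the bow tie between the lines $x=0$ and $x=-\nu/\rho$, and we locate both barriers up to $O(1/\gamma)$. The waist of the bow tie has width $4\log\gamma/(\gamma S_t(\ell+u))+O(1/\gamma)$, where $S_t$ is the belief variance and $\ell,u$ are the unit control costs. It follows that ambiguity aversion need not bring intervention forward. On the infinite horizon, if $\ell\neq u$, the inaction band at any fixed belief widens at least linearly in $\gamma$. If $\ell=u$, an explicit condition makes the limiting band wider than the ambiguity-neutral one at all large positive trends.

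*Keywords:* Inventory Model, Singular Control, Smooth Ambiguity, Kalman–Bucy Filtering, Free Boundary Asymptotics

## 1 Introduction

This paper asks what happens to an inventory policy when the decision maker (DM) becomes very averse to ambiguity. We work in the model of Archankul and Thijssen (2025). The DM restocks or offloads a Brownian inventory at proportional cost, learns its trend from a Gaussian prior, and evaluates costs by a smooth ambiguity criterion with parameter $\gamma$. Their computations show a continuation region that is pinched at a target region and shrinks as $\gamma$ rises. One might expect it to collapse as $\gamma\to\infty$. One might also expect no meaningful limit, since a Gaussian prior admits arbitrarily bad trends and the cost diverges. We show that the region has a limit, which is explicit and does not collapse.

The control of Brownian storage by two reflecting barriers goes back to Harrison and Taksar (1983) and Karatzas (1983). Federico et al. (2023) add learning about a trend with two possible values, for an ambiguity-neutral DM. Smooth ambiguity is due to Klibanoff et al. (2005, 2009). Its effect disappears in continuous time unless the aversion is scaled with the time step (Skiadas, 2013). The scaling of Hansen and Sargent (2011) produces the quadratic criterion used here.

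The effect of ambiguity on barriers has mostly been studied without learning, where the state is one-dimensional. Archankul et al. (2025) report earlier intervention under maxmin preferences. Cohen et al. (2021) prove that an ergodic harvesting threshold decreases with ambiguity, and find its limit as ambiguity tends to infinity. Gwee and Zervos (2025) solve a two-sided risk-sensitive ergodic problem. Azze et al. (2026) observe numerically that ambiguity can widen the band for a jump-diffusion. With learning, the barriers are functions of time and belief, and under smooth ambiguity the evidence we know of about their shape is numerical.

Our contribution concerns piecewise linear holding costs that exceed the interest on the control costs. Theorem 1 shows that the infinite-horizon value function lies within $O(1/\gamma)$ of the maximum of two affine functions, for bounded times and stock levels. Theorem 2, the main result, gives the lower and upper barriers as

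$$\underline\Gamma=\min\Big\{0,-\frac\nu\rho-\delta\Big\}+O\Big(\frac1\gamma\Big),\qquad \overline\Gamma=\max\Big\{0,-\frac\nu\rho+\delta\Big\}+O\Big(\frac1\gamma\Big),\qquad \delta=\frac{2\log\gamma}{\gamma S_t(\ell+u)} .$$

Here $\nu$ is the estimated trend minus an explicit centre, which is zero if $\ell=u$ and of order $\gamma$ otherwise. The estimate is uniform for bounded $t$ and $\nu$, and for horizons $T\in[(2/\rho)\log\gamma,\infty]$. The limiting shape depends on the discount rate alone. We deduce that the continuation region can expand with ambiguity aversion, even when the two controls cost the same.

The proofs use two classical ideas: the logarithmic transformation (Fleming and Soner, 2006), and the link between the marginal value of stock and optimal stopping (Karatzas and Shreve, 1984; Taksar, 1985). The key observation is that an $O(1/\gamma)$ estimate of the value determines the density of the worst-case measure up to bounded factors. This is enough to locate the barriers without any regularity theory for them.

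Section 2 sets out the model and Section 3 estimates the value function. Section 4 derives two inequalities for the marginal cost, which Section 5 uses to locate the barriers. Section 6 gives comparative statics and Section 7 concludes.

## 2 Model formulation

The uncontrolled inventory is a Brownian motion with volatility $b>0$ and drift $a-b\theta$. The constant $\theta$ is unobserved and Gaussian with variance $s>0$. By Kalman–Bucy filtering (Liptser and Shiryaev, 2013), its conditional mean $M$ and variance $S$ satisfy

$$\mathrm dM_t=-S_t\,\mathrm dB_t,\qquad S_t=\frac{s}{1+st},\qquad \dot S_t=-S_t^2,$$

where the innovation $B$ is a Brownian motion under the reference measure $\mathsf P$. We call $\mu_t\triangleq a-bM_t$ the *estimated trend*.

Fix $0\le t<T<\infty$. A *feasible policy* is a pair $A=(A^-,A^+)$ of right-continuous non-decreasing processes, adapted to the innovations after $t$, with $A_{t-}=0$. We require $A_T^-+A_T^+$ to have exponential moments of all orders. Starting from $X_{t-}=x$ and $\mu_t=\mu$, the state follows

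$$\mathrm dX_r=\mu_r\,\mathrm dr+b\,\mathrm dB_r+\mathrm dA^-_r-\mathrm dA^+_r,\qquad \mathrm d\mu_r=bS_r\,\mathrm dB_r. \tag{2.1}$$

Restocking costs $\ell>0$ per unit and offloading costs $u>0$. The holding cost is $f(x)=\check c\,x^-+\hat c\,x^+$, the discount rate is $\rho>0$, and there is no terminal cost. The following holds throughout.

**Assumption 1.** $\check c>\rho\ell$ and $\hat c>\rho u$.

In words, either control is cheaper than carrying an imbalance for ever.

**Remark 1.** This is the specification in Section 7 of Archankul and Thijssen (2025), with three changes.

1. They write $\mathrm dM=+S\,\mathrm dB$. Since $\theta$ enters the drift negatively, the filter has the opposite sign: an unexpectedly large inflow must raise the estimated trend. Our proofs use this sign.
2. They reflect $M$ at the ends of a confidence interval. We do not.
3. We replace their boundedness conditions on policies by exponential moments.

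## 3 Optimisation problem under ambiguity

For $\gamma\ge0$, the cost of a policy is the initial value $J^A$ of the backward equation

$$-\mathrm dJ_r=\Big(f(X_r)-\rho J_r+\frac{\gamma S_r}{2}Z_r^2\Big)\mathrm dr+\ell\,\mathrm dA^-_r+u\,\mathrm dA_r^+-Z_r\,\mathrm dB_r,\qquad J_T=0. \tag{3.1}$$

Equivalently, $J^A=\mathcal R[\xi^A]$, where

$$\xi^A\triangleq\int_{[t,T]}e^{-\rho(r-t)}\big(f(X_r)\,\mathrm dr+\ell\,\mathrm dA_r^-+u\,\mathrm dA^+_r\big)$$

and $\mathcal R[\xi]\triangleq Y_t$ is defined by

$$\mathrm dY_r=-\tfrac12\lambda_rZ_r^2\,\mathrm dr+Z_r\,\mathrm dB_r,\qquad Y_T=\xi,\qquad \lambda_r\triangleq\gamma S_re^{\rho(r-t)}. \tag{3.2}$$

We use three results of Briand and Hu (2008) on backward equations with convex quadratic drivers.

- If $|\xi|$ has exponential moments of all orders, then (3.2) has a unique solution for which $\sup|Y|$ has such moments and $Z$ is square integrable.
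- If $\xi_n\to\xi$ almost surely and $\sup_n\mathsf Ee^{k|\xi_n|}<\infty$ for every $k$, then $\mathcal R[\xi_n]\to\mathcal R[\xi]$.
- If $A=0$ and the terminal value in (3.1) is replaced by a Lipschitz function of the state, then $J_r$ is a continuous deterministic function of $(r,X_r,\mu_r)$.

We also need the following standard form of comparison.

**Lemma 1 (Comparison).** *Let $Y$ solve (3.2). Let $Y'$ be a continuous semimartingale, bounded below by a square-integrable random variable, such that $Y'_T\ge\xi$ and $Y'+\frac12\int\lambda Z'^2\mathrm dr-\int Z'\mathrm dB$ is non-increasing. Then $Y'\ge Y$.*

**Proof of Lemma 1.** The stochastic exponential of $\int\lambda Z\,\mathrm dB$ equals $\exp\int\lambda\,\mathrm dY$. By integration by parts it is at most $\exp(C\sup|Y|)$, so it is a square-integrable martingale. Under the measure it defines, $Y'-Y$ has drift at most $-\frac12\lambda(Z'-Z)^2$ and an integrable lower bound. It is therefore a supermartingale with a non-negative terminal value. ∎

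Hence $\mathcal R$ is monotone and convex. It also commutes with the addition of constants.

The *value function* is $V_T(t,x,\mu)\triangleq\inf_AJ^A$. It is non-negative and non-decreasing in $T$, and we put $V_\infty\triangleq\lim_{T\to\infty}V_T$. Since $\xi^A$ is convex in $(x,A)$, the value is convex in $x$. Since initial jumps are allowed, $-\ell\le\partial_xV_T\le u$. Here and below $\partial_x$ is the right derivative. The continuation region lies between the *control barriers*

$$\underline\Gamma(t,\mu)\triangleq\inf\{x:\partial_xV_T>-\ell\},\qquad \overline\Gamma(t,\mu)\triangleq\sup\{x:\partial_xV_T<u\}.$$

We now introduce the quantities that describe large $\gamma$. Let

$$\vartheta_t\triangleq \frac{S_t}{\rho},\qquad \beta_t\triangleq b(1+\vartheta_t),\qquad K(t)\triangleq\frac12\int_t^\infty e^{-\rho(r-t)}S_r\beta_r^2\,\mathrm dr,$$

$$\mu^*(t)\triangleq-\gamma\rho(u-\ell)K(t),\qquad \nu\triangleq\mu-\mu^*(t),\qquad y\triangleq x+\nu/\rho .$$

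Define the two affine functions

$$V^+\triangleq u\Big(x+\frac\mu\rho\Big)+\gamma u^2K,\qquad V^-\triangleq-\ell\Big(x+\frac\mu\rho\Big)+\gamma\ell^2K .$$

They price the stock and all future flow at the offloading cost and the restocking cost, respectively. Their maximum is

$$\Phi\triangleq\max\{V^+,V^-\}=\max\{uy,-\ell y\}+\gamma u\ell K=V^-+(\ell+u)y^+ .$$

Put $k_1\triangleq2\rho K/(b^2S)$ and $k_2\triangleq-2\dot K/(b^2S)$. Then

$$k_1+k_2=(1+\vartheta)^2,\qquad 1\le k_1\le1+\vartheta,\qquad \vartheta^2\le k_2\le2\vartheta(1+\vartheta). \tag{3.3}$$

The identity restates $\dot K=\rho K-\frac12S\beta^2$. Differentiating $e^{-\rho r}S_r$ gives $\rho\int_t^\infty e^{-\rho(r-t)}S_r(1+\vartheta_r)\,\mathrm dr=S_t$. Thus $k_1(t)$ is a weighted average of $1+\vartheta_r$ over $r\ge t$, and the inequalities follow.

Finally, with $D\triangleq\partial_x+S_t\partial_\mu$, the operator associated with (3.1) is

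$$\mathcal H\Psi\triangleq\Psi_t+\mu\Psi_x+\frac{b^2}{2}D^2\Psi+\frac{\gamma b^2S}{2}(D\Psi)^2-\rho\Psi+f .$$

**Theorem 1.** *There is a constant $C$, depending only on $b,s,\rho,\ell,u,\check c,\hat c$, such that for all $\gamma>0$, $0\le t<T\le\infty$ and $x,\mu\in\mathbb R$,*

$$-C(\gamma+|x|+|\mu|)\,e^{-\rho(T-t)}\le V_T-\Phi\le \frac{C(1+t)^2(1+x^2)}{\gamma}.$$

**Proof of Theorem 1.** It suffices to treat $T<\infty$.

**Lower bound.** Let $\varrho=\max\{\rho\ell/\check c,\rho u/\hat c\}<1$ and set

$$\pi_r=\min\Big\{1,\frac{(1-e^{-\rho(T-r)})^+}{\varrho}\Big\},\qquad \alpha_r=\int_r^\infty e^{-\rho(r'-r)}\pi_{r'}\,\mathrm dr'.$$

On $[t,T]$ we have $0\le\rho\pi-\dot\pi\le\rho/\varrho$. Hence $f(x)\ge(\rho\pi-\dot\pi)px$ for $p\in\{u,-\ell\}$. Integration by parts gives, for every policy,

$$\begin{aligned}\xi^A&\ge p\int_{[t,T]}e^{-\rho(r-t)}\big[(\rho\pi-\dot\pi)X\,\mathrm dr-\pi(\mathrm dA^--\mathrm dA^+)\big]\\&=p(\pi_tx+\alpha_t\mu)+pb\int_t^Te^{-\rho(r-t)}(\pi+S\alpha)\,\mathrm dB .\end{aligned}$$

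For deterministic $z$ we have $\mathcal R[\int z\,\mathrm dB]=\frac12\int\lambda z^2\mathrm dr$. Therefore

$$V_T\ge p(\pi_tx+\alpha_t\mu)+\frac{\gamma p^2b^2}{2}\int_t^\infty e^{-\rho(r-t)}S(\pi+S\alpha)^2\,\mathrm dr .$$

Replacing $(\pi,\alpha)$ by $(1,1/\rho)$ turns the right-hand side into $V^+$ or $V^-$. Now $\pi_r=1$ for $r\le T-T_0$, with $T_0$ depending only on $\rho$ and $\varrho$. Consequently $0\le1/\rho-\alpha_r\le Ce^{-\rho(T-r)}$. As $\int_0^\infty S^2\mathrm dr=s$, the replacement causes an error of at most $C(\gamma+|x|+|\mu|)e^{-\rho(T-t)}$.

**Upper bound.** For a constant $C_*$ to be chosen, let

$$\epsilon_t=\frac{C_*}{\gamma S_t^2},\qquad \phi(t,y)=\epsilon_t\log\big(e^{uy/\epsilon_t}+e^{-\ell y/\epsilon_t}\big),\qquad E(t)=\Big(2s+\frac{b^2}{2}\Big)\int_t^\infty e^{-\rho(r-t)}\epsilon_r\,\mathrm dr,$$

$$\Psi=\phi(t,y)+\tfrac12\epsilon_tx^2+\gamma u\ell K+E .$$

Then $0\le\Psi\le\Phi+C(1+t)^2(1+x^2)/\gamma$, so it is enough to show $V_T\le\Psi$.

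Write $q=\phi_y\in(-\ell,u)$ and $p=\Psi_x=q+\epsilon x$. Using $\mu=\rho(y-x)+\mu^*$ and $\dot\epsilon=2S\epsilon$, we compute

$$\begin{aligned}\mathcal H\Psi={}&\gamma G(p,q)+\frac{\beta^2}{2}\phi_{yy}+\rho(py-\phi)\\&+\Big[f(x)-\rho px+\Big(S-\frac\rho2\Big)\epsilon x^2\Big]+\Big[\phi_t+\frac{b^2\epsilon}{2}+\dot E-\rho E\Big],\end{aligned} \tag{3.4}$$

where

$$G(p,q)=\frac{b^2S}{2}\Big[(p+\vartheta q)^2-(u-\ell)(k_1p+k_2q)-(1+\vartheta)^2u\ell\Big].$$

Suppose first that $p\in[-\ell,u]$. Then $py\le\phi$. The first bracket in (3.4) is at most $C|x|$, because $\epsilon|x|\le\ell+u$; this constant does not depend on $C_*$. The second bracket is non-positive, because $\phi_t\le\dot\epsilon\log2\le2s\epsilon$.

At the four corners of $[-\ell,u]^2$,

$$G=\frac{b^2S}{2}\big[(p+\vartheta q)^2-k_1p^2-k_2q^2\big].$$

By (3.3), this vanishes when $p=q$ and is at most $-b^2S^2u\ell/\rho$ at the other two corners. Since $G$ is convex, it lies below its bilinear interpolant:

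$$G(p,q)\le-c_*S^2\big[(p+\ell)(u-q)+(u-p)(q+\ell)\big],\qquad c_*=\frac{b^2u\ell}{\rho(\ell+u)^2}.$$

The bracket is at least $(\ell+u)|p-q|=(\ell+u)\epsilon|x|$. It is also at least $(u-q)(q+\ell)=\epsilon\phi_{yy}$. Hence

$$\gamma G\le-\tfrac12c_*C_*\big[(\ell+u)|x|+\phi_{yy}\big].$$

For $C_*$ large, we conclude that $\mathcal H\Psi\le0$ whenever $p\in[-\ell,u]$.

In general, let $d$ be the distance from $p$ to $[-\ell,u]$. Moving $x$ towards $0$ by $d/\epsilon$, with $(t,y)$ fixed, brings $p$ into this interval. So (3.4) yields

$$\mathcal H\Psi\le\Lambda d\quad\text{on }[0,T]\times\mathbb R^2,\qquad \Lambda=C_{\gamma,T}(1+|x|+|\mu|).$$

Consider the feedback policy

$$\dot A^+=\Lambda\min\{1,n\Lambda(p-u)^+\},\qquad \dot A^-=\Lambda\min\{1,n\Lambda(-\ell-p)^+\}.$$

Its rates are locally Lipschitz with linear growth, so it is feasible by Gronwall's inequality. It satisfies

$$\mathcal H\Psi+(\ell+p)\dot A^-+(u-p)\dot A^+\le\Lambda d\,(1-n\Lambda d)^+\le1/n .$$

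By Itô's formula, Lemma 1 applies to the sum of $e^{-\rho(r-t)}\big(\Psi(r,X_r,\mu_r)+1/(n\rho)\big)$ and the discounted cost incurred up to $r$. Thus $V_T\le\Psi+1/(n\rho)$ for every $n$. ∎

## 4 The marginal cost of inventory

Theorem 1 suggests the following heuristic picture. The DM fears a glut when $y>0$ and a shortage when $y<0$. Restocking should require both a backlog and a feared shortage, that is, $x<0$ and $y<0$. Near $y=0$ there is a reason to wait. The feared scenario flips with probability about $e^{-\gamma S(\ell+u)|y|}$, and finding out takes a time of order $\gamma^{-2}$. Equating the two gives $|y|\approx\delta$.

To make this rigorous without assuming that $V_T$ is smooth, we first allow interventions only on a mesh. Fix $T<\infty$, $h=2^{-n}T$ and $t_k=kh$. We define $v$ and $\tilde v$ backwards from $\tilde v(T,\cdot)=0$. On $[t_{k-1},t_k)$, let $v$ be the function solving (3.1) with $A=0$ and terminal value $\tilde v(t_k,X_{t_k},\mu_{t_k})$. For $t_k<T$, let

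$$\tilde v(t_k,x,\mu)\triangleq\min_{x'}\{v(t_k,x',\mu)+\ell(x'-x)^++u(x'-x)^-\}.$$

**Lemma 2 (Approximation).** *Let $\bar c=\max\{\check c,\hat c\}$.*

1. *The function $v$ is convex in $x$, with $-\ell-\bar ch\le\partial_xv\le u+\bar ch$. At mesh times, $\partial_x\tilde v$ is the truncation of $\partial_xv$ to $[-\ell,u]$, and $\tilde v=v$ wherever no truncation occurs.*
2. *We have $V_T\le\tilde v\le v$, and $v\downarrow V_T$ as $h\downarrow0$. If $F$ is continuous and $V_T<F$ on a compact subset of $[0,T)\times\mathbb R^2$, then $v<F$ there for all small $h$.*

**Proof of Lemma 2.** By backward induction and the properties of $\mathcal R$, both functions are non-negative, Lipschitz in $(x,\mu)$ and convex in $x$. The claims about $\tilde v$ in part 1 are elementary facts about the minimisation defining it. Over one mesh interval, holding costs change the slope by at most $\bar ch$.

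Backward induction with Lemma 1 also shows that $v$ is the minimum of $J^A$ over feasible policies acting only at mesh times in $(t,T)$. The minimum is attained by jumping to the smallest minimiser $x'$. This policy is feasible because its jumps grow at most linearly in the state. Hence $v\ge V_T$, and $v$ decreases as the mesh is refined. The slope bounds on $V_T$ then give $\tilde v\ge V_T$.

Given any feasible $A$, postpone its interventions in $[t_{k-1},t_k)$ to $t_k$, and drop them if $t_k=T$. The control cost does not increase. The change in holding cost tends to zero almost surely and is bounded by $C(A_T^-+A_T^+)$. Stability of $\mathcal R$ gives $v\downarrow V_T$.

Finally, $v$ is upper semicontinuous, since its left limit in time at a mesh point is $\tilde v\le v$. The last claim follows from Dini's argument. ∎

If convex functions $F_n$ converge pointwise to $F$, then for $x'<x$,

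$$\partial_xF(x')\le\liminf_n\partial_xF_n(x)\le\limsup_n\partial_xF_n(x)\le\partial_xF(x). \tag{4.1}$$

We use this to pass slope bounds from $v$ to $V_T$, and then to $V_\infty$.

From now on, $(X,\mu)$ is the *uncontrolled* state started at time $t$. Let $\mathsf Q$ be the measure under which

$$\omega_r\triangleq B_r-B_t+\gamma\ell\int_t^rS\beta\,\mathrm dr'$$

is a Brownian motion, and let $\mathsf E$ denote expectation under $\mathsf Q$. Direct computation gives

$$bDV^-=-\ell\beta,\qquad \mathcal HV^-=g(x)\triangleq f(x)+\rho\ell x .$$

The right derivative $g'$ equals $-c_-\triangleq-(\check c-\rho\ell)<0$ on $x<0$, and equals $\hat c+\rho\ell$ on $x\ge0$. Define

$$\Delta_r\triangleq(v-V^-)(r,X_r,\mu_r),\qquad w_r\triangleq\ell+\partial_xv(r,X_r,\mu_r),$$

$$\Pi_r\triangleq\exp\Big(\gamma S_r\Delta_r+\int_t^r\big[\gamma Sg(X)+\gamma S(S-\rho)\Delta-\rho\big]\mathrm dr'\Big).$$

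At mesh times, $\tilde w$ and $\tilde\Pi$ denote the same quantities with $v$ replaced by $\tilde v$ outside the integral.

**Lemma 3 (Marginal Cost Inequalities).** *Let $\tau\ge t$ be a stopping time, bounded by a constant less than $T$, such that the state is bounded on $[t,\tau]$.*

*(a) Let $0<c'<c_-$ and $\chi_r=c'(e^{\rho(r-t)}-1)/\rho$. Let $\sigma$ be the first mesh time after $t$ at which $w\le\chi$, and $\eta=\sigma\wedge\tau$. Then*

$$\Pi_tw_t\le\mathsf E\Big[\Pi_\tau(w_\tau-\chi_\tau)\mathbf 1_{\{\tau<\sigma\}}+\int_t^\eta\Pi_r\big(g'(X_r)+c'\big)\mathrm dr\Big].$$

*(b) Let $\sigma$ be the first mesh time after $t$ at which $w>\ell+u$, and $\eta=\sigma\wedge\tau$. Then*

$$\Pi_tw_t\ge\mathsf E\Big[\Pi_\tau w_\tau\mathbf 1_{\{\tau<\sigma\}}+(\ell+u)\tilde\Pi_\sigma\mathbf 1_{\{\sigma\le\tau\}}+\int_t^\eta\Pi_r\,g'(X_r)\,\mathrm dr\Big].$$

**Proof of Lemma 3.** For $\varepsilon\ge0$, let $\Delta^\varepsilon$ be defined like $\Delta$, with $X+\varepsilon$ in place of $X$. Between mesh times, subtracting the Itô expansion of $V^-$ from (3.1) gives

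$$\mathrm d\Delta^\varepsilon=-\Big(g(X+\varepsilon)-\rho\Delta^\varepsilon+\frac{\gamma S}{2}(\zeta^\varepsilon)^2\Big)\mathrm dr+\zeta^\varepsilon\mathrm d\omega$$

for some process $\zeta^\varepsilon$. In $\Pi^\varepsilon\triangleq\Pi e^{\gamma S(\Delta^\varepsilon-\Delta)}$ the quadratic term cancels, and the drift is

$$-\Pi^\varepsilon\big[\rho+\gamma S\big(g(X+\varepsilon)-g(X)\big)+\gamma S(S-\rho)(\Delta^\varepsilon-\Delta)\big].$$

In particular, $\Pi$ has drift $-\rho\Pi$. For $\varepsilon>0$ put $P^\varepsilon=(\Pi^\varepsilon-\Pi)/(\varepsilon\gamma S)$, read as $\Pi(\Delta^\varepsilon-\Delta)/\varepsilon$ if $\gamma=0$. Its drift is

$$(S-\rho)P^\varepsilon-\Pi^\varepsilon\Big[\frac{g(X+\varepsilon)-g(X)}{\varepsilon}+(S-\rho)\frac{\Delta^\varepsilon-\Delta}{\varepsilon}\Big].$$

As $\varepsilon\downarrow0$, the process $P^\varepsilon$ tends to $\Pi w$ and its drift tends to $-\Pi g'(X)$, boundedly on $[t,\tau]$. We apply optional stopping to $P^\varepsilon-\chi\Pi$ and pass to the limit. For any deterministic $C^1$ function $\chi$ with $\chi_t=0$, this gives

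$$\Pi_tw_t=\mathsf E\Big[\Pi_\eta(w_\eta-\chi_\eta)+\int_t^\eta\Pi\big(g'(X)+\dot\chi-\rho\chi\big)\mathrm dr+\sum_{t<t_k\le\eta}j_k\Big],$$

where $j_k=\tilde\Pi(\tilde w-\chi)-\Pi(w-\chi)$, evaluated at $t_k$. By Lemma 2, $\tilde w$ is the truncation of $w$ to $[0,\ell+u]$. Also $\tilde\Pi\le\Pi$, with equality if $w\in[0,\ell+u]$.

In (a), $\dot\chi-\rho\chi=c'$. At mesh times before $\sigma$ we have $w>\chi\ge0$, so $j_k\le0$. On $\{\sigma\le\tau\}$, the first term and the last jump add up to $\tilde\Pi_\sigma(\tilde w_\sigma-\chi_\sigma)\le0$.

In (b), take $\chi=0$. At mesh times before $\sigma$, either $w\in[0,\ell+u]$ and $j_k=0$, or $w<0=\tilde w$ and $j_k>0$. On $\{\sigma\le\tau\}$, the first term and the last jump add up to $(\ell+u)\tilde\Pi_\sigma$. ∎

The problem is invariant under

$$(x,\mu,\ell,u,\check c,\hat c)\mapsto(-x,-\mu,u,\ell,\hat c,\check c), \tag{4.2}$$

which reverses the sign of $\nu$. It is therefore enough to study the lower barrier.

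**Lemma 4.** *If $\gamma\ge0$ and $t+2\le T\le\infty$, then $\underline\Gamma\le0\le\overline\Gamma$.*

**Proof of Lemma 4.** Take $x>0$ and $T<\infty$. Let $\tau$ be the first time at which $X=0$, $|\omega|=1$ or $r=t+1$. Up to $\tau$, and for small $h$, both $\Pi$ and $\tilde\Pi$ lie between positive constants independent of $T$ and $h$. This is clear for $\gamma=0$, and follows from Theorem 1 and Lemma 2 otherwise.

Since $g'(X)>0$ before $\tau$ and $w\ge-\bar ch$, Lemma 3(b) gives $\Pi_tw_t\ge c\,\mathsf E[\tau-t]-Ch$. The law of $\tau$ does not depend on $T$ or $h$. By (4.1), $\partial_xV_T(t,x,\mu)>-\ell$, including for $T=\infty$. ∎

## 5 Characterisation of the free boundaries

Put $\kappa_t\triangleq\gamma S_t(\ell+u)$ and $\delta_t\triangleq2\log\gamma/\kappa_t$.

**Theorem 2.** *For every $R\ge1$ there are constants $C_R$ and $\gamma_R$ with the following property. If $\gamma\ge\gamma_R$, $(2/\rho)\log\gamma\le T\le\infty$, $0\le t\le R$ and $|\nu|\le R$, then*

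$$\Big|\underline\Gamma(t,\mu)-\min\Big\{0,-\frac\nu\rho-\delta_t\Big\}\Big|+\Big|\overline\Gamma(t,\mu)-\max\Big\{0,-\frac\nu\rho+\delta_t\Big\}\Big|\le\frac{C_R}{\gamma}.$$

**Proof of Theorem 2.** By (4.1) and (4.2), it suffices to treat the lower barrier for finite $T$, with estimates uniform in $T$. Positive constants $c,C$ may depend on $R$ and the model parameters. They do not depend on $\gamma$, $T$, $h$ or the number $L$ below. We choose $L$ large, then $\gamma$ large, and then $h$ small. Write $c_1=S_R(\ell+u)$.

**Step 1: Estimates along the path.** By Theorem 1 and Lemma 2, there is $C_0$ such that

$$-\frac{C_0}{\gamma}\le v-\Phi\le\frac{C_0(1+x^2)}{\gamma}\qquad\text{for } r\le R+1,\ |x|\le\gamma,\ |\nu|\le\gamma . \tag{5.1}$$

The same bounds hold for $\tilde v$.

Start from $|x|\le R/\rho+1$. Under $\mathsf Q$, the dynamics are

$$\begin{aligned}
\mathrm dX&=\Big(\nu-\gamma b^2S\Big[\frac{u-\ell}{2}k_1+\ell(1+\vartheta)\Big]\Big)\mathrm dr+b\,\mathrm d\omega,\\
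\mathrm d\nu&=-\gamma\rho b^2S\Big[\frac{u-\ell}{2}k_2+\ell\vartheta(1+\vartheta)\Big]\mathrm dr+bS\,\mathrm d\omega,\\
\mathrm dy&=\big(\nu-\tfrac12\kappa\beta^2\big)\mathrm dr+\beta\,\mathrm d\omega .
\end{aligned}$$

By (3.3), the first square bracket is at least $\ell/2$ and the second is non-negative.

For a constant $\Theta$, let $\tau_0$ be the first time at which $|\omega|=1$ or $r=t+\Theta/\gamma$. Integration by parts gives $|\int_t^rS\,\mathrm d\omega|\le s$ on $[t,\tau_0]$. Thus, on this interval and for large $\gamma$,

$$\nu_r\le R'\triangleq R+bs,\qquad X_r\le x+b\omega_r-c_0\gamma(r-t),\qquad c_0\triangleq\frac{b^2\ell S_{R+1}}{4}. \tag{5.2}$$

Take $c'=c_-/2$ in Lemma 3(a), and fix $\Theta$ so that

$$c_0\Theta\ge\frac{R+R'}{\rho}+b+2,\qquad c'\Theta\ge C_0\Big(2+\frac{R'^2}{\rho^2}\Big).$$

All drifts are $O(\gamma)$, so $|X|+|\nu|+|y|\le C$ on $[t,\tau_0]$.

Suppose that $\tau_0=t+\Theta/\gamma$, and put $x'=-\nu_{\tau_0}^+/\rho$. By (5.2), $X_{\tau_0}\le x'-1$. At both points $y\le0$, so $\Phi=V^-$. Convexity and (5.1) give

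$$w_{\tau_0}\le\frac{C_0(2+x'^2)}{\gamma}\le\frac{c'\Theta}{\gamma}\le\chi_{\tau_0}\qquad\text{on }\{\tau_0=t+\Theta/\gamma\}. \tag{5.3}$$

Define

$$N_r\triangleq\int_t^r\kappa\beta\,\mathrm d\omega-\frac12\int_t^r\kappa^2\beta^2\,\mathrm dr',$$

so that $e^N$ is a martingale. We have $\kappa_ry_r-\kappa_ty_t-N_r=\int_t^r\kappa(\nu-Sy)\,\mathrm dr'$, which is bounded on $[t,\tau_0]$. By (5.1), $\gamma S\Delta=\kappa y^++O(1)$. The integral in $\Pi$ is bounded, since its integrand is $O(\gamma)$. Hence, on $[t,\tau_0]$,

$$|\kappa_ry_r-\kappa_ty_t-N_r|\le C,\qquad c\le\Pi_re^{-\kappa_ry_r^+}\le C, \tag{5.4}$$

and the same bounds hold for $\tilde\Pi$.

**Step 2: Action.** Let $x=\min\{0,-\nu/\rho-\delta_t\}-L/\gamma$ and $z=2\log\gamma+c_1L$, so that $\kappa_ty_t\le-z$. Let $\tau$ be the earlier of $\tau_0$ and the time at which $N$ hits $z$. By (5.4), $c\le\Pi\le C$ on $[t,\tau]$.

Write $m=\mathsf E[\eta-t]$. Lemma 3(a), (5.3) and the bound $w\le C$ give

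$$\Pi_tw_t\le C\,\mathsf Q(N_\eta=z)+C\,\mathsf Q(|\omega_\eta|=1)+C\,\mathsf E\int_t^\eta\mathbf 1_{\{X_r\ge0\}}\mathrm dr-cm. \tag{5.5}$$

We bound each positive term by a small multiple of $m$, using the function $\psi(\zeta)=e^\zeta-1-\zeta\ge0$.

First, $\mathsf E\psi(N_\eta)=\frac12\mathsf E\int_t^\eta\kappa^2\beta^2\mathrm dr\le C\gamma^2m$. Therefore

$$\mathsf Q(N_\eta=z)\le C\gamma^2e^{-z}m=Ce^{-c_1L}m .$$

Second, apply the same argument to the processes $\pm\sqrt\gamma\,\omega_r-\gamma(r-t)/2$. One of them is at least $\sqrt\gamma-\Theta/2$ when $|\omega|=1$. Therefore

$$\mathsf Q(|\omega_\eta|=1)\le C\gamma e^{-\sqrt\gamma}\,m .$$

Third, put $j=c_0\gamma/b$ and $\Xi_r=j\omega_r-j^2(r-t)$. The process $\psi(\Xi)$ is non-negative, starts at zero and has drift $j^2(1-\frac12e^\Xi)$. Hence $\mathsf E\int_t^\eta e^{\Xi_r}\mathrm dr\le2m$. By (5.2) and $x\le-L/\gamma$, the inequality $X_r\ge0$ forces $\Xi_r\ge c_0L/b^2$. Therefore

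$$\mathsf E\int_t^\eta\mathbf 1_{\{X_r\ge0\}}\mathrm dr\le2e^{-c_0L/b^2}m .$$

For large $L$ and $\gamma$, (5.5) now gives $w_t\le0$. By (4.1),

$$\underline\Gamma\ge\min\{0,-\nu/\rho-\delta_t\}-L/\gamma .$$

**Step 3: Inaction.** Let $x=-\nu/\rho-\delta_t+L/\gamma$. At any time $r\le\tau_0$ with $y_r>0$, compare $X_r$ with $X_r-y_r$, where $y$ vanishes. Convexity and (5.1) give

$$w_r\ge\ell+u-\frac{C}{\gamma y_r}.$$

By (5.4), there is therefore a constant $C_2>0$ such that, with $z\triangleq C_2-\kappa_ty_t$, we have $w_r\ge(\ell+u)/2$ whenever $N_r=z$ and $r\le\tau_0$. For large $\gamma$ we have $z>0$, and

$$e^{-z}\ge c\,e^{c_1L}\gamma^{-2}. \tag{5.6}$$

Let $\tau$ be the earlier of $\tau_0$ and the exit time of $N$ from $(-1,z)$. By (5.4), $\Pi$ and $\tilde\Pi$ lie between $c$ and $C$ on $[t,\tau]$. Lemma 3(b) and $w\ge-\bar ch$ give

$$\Pi_tw_t\ge c\,\mathsf Q(N_\tau=z)-C\,\mathsf E[\tau-t]-Ch. \tag{5.7}$$

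Since $-1\le\mathsf EN_\tau\le-c\gamma^2\mathsf E[\tau-t]$, we have $\mathsf E[\tau-t]\le C\gamma^{-2}$.

The variable $N_{t+\Theta/\gamma}$ is Gaussian, with variance of order $\gamma$ and mean equal to minus half its variance. Thus

$$\mathsf Q(-1<N_\tau<z)\le\mathsf Q\Big(\sup_{r\le t+\Theta/\gamma}|\omega_r|\ge1\Big)+\mathsf Q(N_{t+\Theta/\gamma}>-1)\le Ce^{-c\gamma}.$$

It follows that

$$1=\mathsf Ee^{N_\tau}\le e^{-1}+e^z\,\mathsf Q(N_\tau=z)+Ce^{z-c\gamma}.$$

By (5.6), the last term tends to zero as $\gamma\to\infty$. Hence $\mathsf Q(N_\tau=z)\ge e^{-z}/2$ for large $\gamma$. Substituting into (5.7),

$$\Pi_tw_t\ge\big(c\,e^{c_1L}-C\big)\gamma^{-2}-Ch .$$

For large $L$, this bounds $w_t$ away from zero, uniformly in $T$ and small $h$. By (4.1), $\underline\Gamma\le-\nu/\rho-\delta_t+L/\gamma$. Together with Lemma 4 and Step 2, this completes the proof. ∎

## 6 Comparative statics

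In this section $T=\infty$. We write $\mathcal W_\gamma(t,\mu)\triangleq\overline\Gamma-\underline\Gamma$ for the width of the inaction band.

### 6.1 General shape of the continuation region

By Theorem 2, for bounded $t$ and $\nu$,

$$\mathcal W_\gamma=\max\Big\{2\delta_t,\ \frac{|\nu|}{\rho}+\delta_t\Big\}+O\Big(\frac1\gamma\Big). \tag{6.1}$$

In the limit, the DM is inactive between $x=0$ and $x=-\nu/\rho$. The first line is the usual target. On the second, the stock exactly offsets the present value of the recentred trend. Volatility, prior variance and costs have all dropped out of the shape.

This gives a precise counterpart to the three regions observed by Archankul and Thijssen (2025). The waist is their target region, the line $x=-\nu/\rho$ bounds their learning-dominant region, and the line $x=0$ bounds their control-dominant region. When $\ell\ne u$, however, the waist is at $\mu^*(t)=-\gamma\rho(u-\ell)K(t)$, far from the zero trend.

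### 6.2 Comparative statics of observation time

At $\nu=0$, (6.1) reads

$$\mathcal W_\gamma(t,\mu^*(t))=\frac{4(1+st)}{s(\ell+u)}\,\frac{\log\gamma}{\gamma}+O\Big(\frac1\gamma\Big).$$

To leading order, the waist widens linearly with the time already spent learning. It does not depend on the holding costs or the volatility.

### 6.3 Comparative statics of ambiguity attitude

We first bound the band of an ambiguity-neutral DM. Let

$$\tau^*\triangleq\frac1\rho\log\frac{\check c+\rho u}{\check c-\rho\ell}.$$

**Proposition 1.** *Let $\gamma=0$, $t\ge0$ and $\tau_1>\tau^*$. There is a constant $C$ such that $\underline\Gamma(t,\mu)\ge-\tau_1\mu^+-C$ and $\overline\Gamma(t,\mu)\le C(1+\mu^-)$ for all $\mu$.*

**Proof of Proposition 1.** Here $\mathsf Q=\mathsf P$ and $\Pi_r=e^{-\rho(r-t)}$. Since $c_-(e^{\rho\tau^*}-1)/\rho=\ell+u$, we can choose $c'<c_-$ in Lemma 3(a) so that $\chi_{t+\tau_1}>\ell+u$.

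Let $I_r=\int_t^rS\,\mathrm dB$. Then $X_r=x+\mu(r-t)+bI_r/S_r$, with $\mu$ the initial trend. Let $\tau$ be the first time at which $|I|=L$ or $r=t+\tau_1$, and take

$$x=-\tau_1\mu^+-\frac{bL}{S_{t+\tau_1}}-1 .$$

Then $X<0$ on $[t,\tau]$. For finite $T>t+\tau_1$ and small $h$, Lemma 3(a) and Chebyshev's inequality give

$$w_t\le C\,\mathsf P(|I_\eta|=L)-c\,\mathsf E[\eta-t]\le\Big(\frac{Cs^2}{L^2}-c\Big)\mathsf E[\eta-t].$$

This is non-positive for a large $L$ independent of $\mu$, $T$ and $h$. The first claim follows from (4.1), and the second from (4.2). ∎

**Corollary 1.** *Fix $t\ge0$.*

1. *If $\ell\ne u$, then for every fixed $\mu$,*
$$\mathcal W_0(t,\mu)<\infty\qquad\text{and}\qquad\liminf_{\gamma\to\infty}\frac{\mathcal W_\gamma(t,\mu)}{\gamma}>0 .$$
*The barrier of the cheaper control recedes at least linearly in $\gamma$.*
2. *If $\ell=u$ and $(\check c+\rho u)/(\check c-\rho u)<e$, then for all sufficiently large $\mu$,*
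$$\lim_{\gamma\to\infty}\mathcal W_\gamma(t,\mu)=\frac\mu\rho>\mathcal W_0(t,\mu).$$

**Proof of Corollary 1.** For part 1, finiteness is Proposition 1. By symmetry, suppose that $u>\ell$, and take $0<\varepsilon<(u-\ell)K(t)$. For large $\gamma$, we have $y>0$ whenever $x\ge-\varepsilon\gamma$. Theorem 1 then gives

$$V_\infty(t,-\varepsilon\gamma/2,\mu)-V_\infty(t,-\varepsilon\gamma,\mu)\ge\frac{u\varepsilon\gamma}{2}-\frac{C(1+t)^2(1+\varepsilon^2\gamma^2)}{\gamma}.$$

This is positive for small $\varepsilon$ and large $\gamma$. By convexity, $\underline\Gamma\le-\varepsilon\gamma/2$, while $\overline\Gamma\ge0$ by Lemma 4.

In part 2 we have $\nu=\mu$, so the limit follows from (6.1). The hypothesis says that $\tau^*<1/\rho$. Proposition 1, with $\tau_1\in(\tau^*,1/\rho)$, gives $\mathcal W_0\le\tau_1\mu+C<\mu/\rho$ for large $\mu$. ∎

The baseline costs of Archankul and Thijssen (2025) are $\ell=u=2$ and $\check c=\hat c=1$, with $\rho=0.2$. The ratio in part 2 is then $7/3<e$, so the corollary applies. This does not contradict their plots, which concern $T=20$, $\gamma\le40$ and the dynamics described in Remark 1. It does show that a shrinking continuation region is not a general consequence of smooth ambiguity aversion.

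## 7 Conclusion

For a Brownian inventory with a Gaussian trend, piecewise linear holding costs and a long horizon, we have located both control barriers up to $O(1/\gamma)$ near an explicit central belief. A very ambiguity-averse DM acts as if either a glut or a shortage were imminent. Intervention is then prompt against the feared scenario and postponed in the other direction. The result is a bow tie whose slope is set by the discount rate and whose waist has order $\log\gamma/\gamma$. With unequal control costs, the DM at any fixed belief eventually fears the dearer scenario, and the barrier of the cheaper control moves off to infinity.

Our results concern the continuation region defined by the value function; we have not constructed an optimal policy. They do not cover a horizon that stays fixed as $\gamma\to\infty$, or a reflected belief process. The exact rate of widening in Corollary 1, part 1, also remains open.
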